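# Oversampled Phase Retrieval with Background Information: Thin References and Nearly Sharp Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known background around the sample can remove the ambiguities of Fourier phase retrieval (PR). Yuan, Yang, Leng and Wang [1] proved uniqueness and uniform Lipschitz stability when the background length $k$ is a large enough multiple of the sample length $n$. Their work leaves open how far $k$ can be decreased when the intensity is oversampled.

We answer this for samples whose norm is at most a polynomial multiple of the background's norm. For $k\le cn$, where $c>0$ depends only on the dimension $d$, every background has uniform condition number at least $\exp(c\sqrt{n/k}\log 2k)$, at every sampling rate. Conversely, let $d\ge2$, let $2\le k\le n$ be even, and let the sample be centered and the intensity fully oversampled. Then three pinholes, and with high probability a Gaussian background, attain this exponent up to a power of $\log(2n/k)$. In this setting, a frame one pixel wide determines every sample, and its condition number is $\exp(n^{1/2+o(1)})$. Polynomial stability is achievable exactly when $k=\Omega(n)$.

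## 1. Introduction

In diffraction imaging, a known reference is often placed around the specimen to make up for the lost phase. The reference takes up part of the field of view, so it is natural to ask how thin it may be.

### 1.1. Problem formulation

Let $N=n+k$, and let $\Omega=o+\{0,\dots,n-1\}^d$ be a cube inside the field $\{0,\dots,N-1\}^d$. A *sample* $X$ is an array supported on $\Omega$. A *background* $Y\neq0$ is an array supported on the rest of the field. Both are real unless stated otherwise. The sample is *centered* if $k=2g$ and $o=(g,\dots,g)$. The background then lies in a frame of width $g$.

We identify an array with the polynomial $X(z)=\sum_jX_jz^j$, and write $\mathbb T$ for the unit circle. The problem is

$$\text{Find } X\quad\text{from } Y \text{ and the values of } I_X=|X+Y|^2 \text{ on } \{z\in\mathbb T^d: z_1^m=\dots=z_d^m=1\}. \tag{1.1}$$

Let $\|\cdot\|$ be the Frobenius norm, which is also the $L^2$ norm on the torus. Let $\|\cdot\|_{(m)}$ be the root mean square over the grid in (1.1). The intensity is *fully oversampled* if $m\ge 2N-1$. In that case the two norms agree on differences of intensities.

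For $R\ge1$, the uniform condition number is

$$\kappa_R(Y)=\sup\left\{\frac{\|Y\|\,\|X_1-X_2\|}{\|I_{X_1}-I_{X_2}\|_{(m)}}:\ X_1\ne X_2,\ \ \|X_1\|,\|X_2\|\le R\|Y\|\right\}. \tag{1.2}$$

It is unchanged when $Y$ is rescaled, and it is infinite if two samples in the ball give the same data.

### 1.2. Previous works

Yuan and Wang [2] introduced the model. In one dimension, they obtained uniqueness from a Gaussian background with $k\ge3n-1$ without oversampling, and from $k\ge n$ with oversampling.

Yuan, Yang, Leng and Wang [1] lowered the first requirement to $k\ge(2^{1+1/d}-1)n$, and to $k\ge(\sqrt6-1)n$ when $d=2$. They also proved stability for all pairs of samples, with a constant given by singular values that are not estimated. Their proofs use the autocorrelation lags that depend linearly on $X$. If $k\ll n$, there are only $O(kn^{d-1})$ such lags for $n^d$ unknowns, however large $m$ is.

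Holographic methods likewise rely on large or well separated references [3, 4]. Novikov and Xu [5] recently gave examples of non-uniqueness when the separation is smaller than the diameter of the sample domain.

Thin references have a longer history. Fiddy, Brames and Dainty [6] enforced irreducibility with one adjacent reference point, assuming that a corner of the sample is nonzero. Fienup [7] and Hayes and Quatieri [8] reconstructed images recursively from the boundary inwards. Fienup [9] then showed that known boundary values do not always give uniqueness. Such recursions can amplify the error at each layer, so the direct estimate is exponential in the number of layers.

Severe ill-conditioning of PR without a reference is studied in [10, 11]. For thin backgrounds, we know of no earlier uniform upper bound that is subexponential in $n/k$, and of no lower bound that covers every background and every sampling rate.

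### 1.3. Works in this paper

Constants $c,C>0$ depend only on $d$ and may change from line to line.

- **A lower bound for all backgrounds** (Theorem 2.1). If $k\le cn$, then for every background, sample position and sampling rate,
$$\log\kappa_1(Y)\ge c\sqrt{n/k}\,\log(2k).$$
- **A nearly matching construction** (Theorem 2.3). Let $d\ge2$ and $2\le k\le n$, with a centered sample and full oversampling. For three pinholes, and with probability at least $1-1/n$ for a Gaussian background,
$$\log\kappa_R(Y)\le C\sqrt{n/k}\,\log^{3/2}(2n/k)\,\log(Rn).$$
- **Consequences** (Corollaries 2.8 and 2.9). In the setting of the upper bound, $k$ can be decreased to any fixed fraction of $n$ with polynomial stability, and no further. We also bound the tolerable noise from both sides.

Several ingredients are borrowed. The lower bound flips the sign of one of two nearly disjoint components, as in [10]. Its prediction polynomial is a variant, with a gap among the exponents, of the polynomials that are small on a short arc or interval in Borwein and Erdélyi [12] and Borwein, Erdélyi and Kós [13]. Square-root exponents and harmonic measure arguments are familiar from that work. The first step of the upper bound is a quantitative form of the recursion in [7, 8].

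The new step is to stop the recursion after about $\sqrt{n/k}$ layers. The room gained turns one approximate null vector into many, and a localized determinant shows that so many cannot exist.

**Notation.** We write $\|\cdot\|_\infty$ for the supremum on the torus, $|E|$ for the normalized measure of $E\subset\mathbb T$, and $\mathcal P_n$ for the univariate complex polynomials of degree less than $n$. For vectors, $|\cdot|$ is the Euclidean norm.

Three standard facts are used throughout. First, if a scalar or vector polynomial $F$ has at most $T$ monomials, then
$$\|F\|_\infty\le\sum_j|F_j|\le\sqrt T\,\|F\|. \tag{1.3}$$
Second, for univariate $F$ and $|z_0|<1$, subharmonicity gives
$$\log|F(z_0)|\le\frac1{2\pi}\int_0^{2\pi}\frac{1-|z_0|^2}{|e^{i\theta}-z_0|^2}\log|F(e^{i\theta})|\,d\theta. \tag{1.4}$$
Third, the window $\chi_{L,J}(z)=\big((1+z+\dots+z^{L-1})/L\big)^J$ has degree $(L-1)J$ and satisfies
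$$\chi_{L,J}(1)=\|\chi_{L,J}\|_\infty=1,\qquad |\chi_{L,J}(e^{i\theta})|\le\Big(\frac{\pi}{L|\theta|}\Big)^J\le e^{-J}\quad\text{for } \frac9L\le|\theta|\le\pi. \tag{1.5}$$

## 2. Theoretical analysis of the model

### 2.1. Instability for every background

**Theorem 2.1.** *For each $d\ge1$ there is $c>0$ with the following property. Let $1\le k\le cn$, let $\Omega$ have any position in the field, and let $Y$ be any background. Then there are real samples $X_+,X_-$ with $\|X_\pm\|\le\|Y\|$ and $\|X_+-X_-\|=\|Y\|$ such that*
$$\|I_{X_+}-I_{X_-}\|_\infty\le\exp\big(-c\sqrt{n/k}\,\log(2k)\big)\,\|Y\|^2 .$$
*In particular, $\log\kappa_R(Y)\ge c\sqrt{n/k}\log(2k)$ for all $R\ge1$ and all $m$.*

The idea is to let part of the sample cancel the background on a small set of frequencies. A second part, concentrated on that set, can then change sign almost unnoticed.

Since $\log n\le\log(2k)\,(1+2\log(n/k))$ for $k\le n$, we have
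$$\frac{\sqrt{n/k}\,\log(2k)}{\log n}\longrightarrow\infty\quad\text{as } n/k\to\infty,\ \text{uniformly in } k. \tag{2.1}$$
The cancellation comes from the next lemma, which is proved in Appendix A.

**Lemma 2.2.** *For every $\delta\in(0,1)$ there are $\varepsilon,C_0>0$ such that the following holds. Let $n\ge C_0k$ and $b=\lfloor\varepsilon\sqrt{n/k}\log(2k)\rfloor$. Then there is a real polynomial $Q$, with all exponents in $[k,n/2]$, such that*
$$\|Q\|_{L^4(\mathbb T)}\le\delta,\qquad |1-Q(e^{i\theta})|\le e^{-b}\quad\text{for }|\theta|\le 12b/n .$$

*Proof of Theorem 2.1.* Apply Lemma 2.2 with $\delta=3^{-d/2}/6$. For an angle $\varphi$, put
$$H_\varphi(z)=1-\big(1-Q(e^{i\varphi}z)\big)\big(1-Q(e^{-i\varphi}z)\big).$$
This polynomial is real, and its exponents lie in $[k,n]$. Let $E_\varphi\subset\mathbb T$ consist of the points within angle $12b/n$ of $e^{i\varphi}$ or $e^{-i\varphi}$. By (1.3), $\|Q\|_\infty\le\sqrt n$. Hence
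$$\|H_\varphi\|_\infty\le3n,\qquad |1-H_\varphi(z^{\pm1})|\le2\sqrt n\,e^{-b}\quad\text{for } z\in E_\varphi. \tag{2.2}$$
For fixed $z\in\mathbb T$ and uniformly random $\varphi$, the triangle and Cauchy–Schwarz inequalities give
$$\big(\mathbb E|H_\varphi(z)|^2\big)^{1/2}\le2\|Q\|+\|Q\|_{L^4}^2\le3\delta. \tag{2.3}$$

**Cancelling the background.** Split $Y=\sum_sY_s$ over $s\in\{-1,0,1\}^d\setminus\{0\}$. A pixel has $s_i=1$, $0$ or $-1$ according as its $i$th coordinate is below, inside or above $[o_i,o_i+n-1]$. Define
$$W(z)=\sum_sY_s(z)\prod_{i:\,s_i\ne0}H_{\varphi_i}(z_i^{s_i}).$$
A coordinate outside the interval lies at distance between $1$ and $k$ from it. Any shift towards the interval by an amount in $[k,n]$ moves it inside. Thus $W$ is a real sample.

For independent uniform angles, (2.3) gives
$$(\mathbb E\|W\|^2)^{1/2}\le3\delta\sum_s\|Y_s\|\le3^{1+d/2}\delta\,\|Y\|=\|Y\|/2.$$
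Fix angles for which $\|W\|\le\|Y\|/2$, and put $E=\prod_iE_{\varphi_i}$. By (1.3) and (2.2),
$$|Y-W|\le n^C\|Y\|\ \text{ on }\mathbb T^d,\qquad |Y-W|\le n^Ce^{-b}\|Y\|\ \text{ on }E. \tag{2.4}$$

**The hidden part.** Let $\chi=\chi_{L,b}$ with $L=\lceil 3n/(4b)\rceil$. Its degree is less than $n$, so $\|\chi\|^2\ge1/n$. Let $u_i$ be the coefficientwise real or imaginary part of $\chi(e^{-i\varphi_i}z)$, whichever has the larger norm. Then $\|u_i\|^2\ge1/(2n)$ and $\|u_i\|_\infty\le1$. Since $9/L\le12b/n$, (1.5) gives $|u_i|\le e^{-b}$ outside $E_{\varphi_i}$.

Let $U$ be the positive multiple of $z^o\prod_iu_i(z_i)$ with norm $\|Y\|/2$. It is a real sample, and
$$|U|\le n^C\|Y\|\ \text{ on }\mathbb T^d,\qquad |U|\le n^Ce^{-b}\|Y\|\ \text{ outside }E. \tag{2.5}$$

Take $X_\pm=-W\pm U$. These samples have the required norms, and
$$I_{X_+}-I_{X_-}=4\operatorname{Re}\big(U\,\overline{(Y-W)}\big).$$
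By (2.4) and (2.5), this has modulus at most $n^Ce^{-b}\|Y\|^2$. By (2.1), $n^Ce^{-b}\le e^{-b/2}$ once $n/k$ exceeds a constant. ∎

### 2.2. Uniqueness and stability of the solution

The next theorem shows that, for suitable backgrounds, no instability is much worse than the one just constructed.

**Theorem 2.3.** *Let $d\ge2$, $2\le k=2g\le n$ and $m\ge2N-1$, and let the sample be centered. Suppose that either*

1. *$Y=1+z_1^{N-1}+z_2^{N-1}$, that is, three pinholes at corners of the field; or*
2. *the entries of $Y$ outside $\Omega$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$.*

*Then the following holds always in case 1, and with probability at least $1-1/n$ in case 2. For all $R\ge1$ and all real or complex samples with $\|X_1\|,\|X_2\|\le R\|Y\|$,*
$$\|Y\|\,\|X_1-X_2\|\le\exp\Big(C\sqrt{n/k}\,\log^{3/2}(2n/k)\,\log(Rn)\Big)\,\|I_{X_1}-I_{X_2}\|_{(m)} .$$
*In particular, every sample is the unique solution of (1.1) for its own data.*

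**Remark 2.4.** For $R\le n^{O(1)}$ and $k\le cn$, the two bounds on $\log\kappa_R$ differ by a factor $O(\log^{5/2}(n/k))$. The factor is $O(\log^{3/2}(n/k))$ when $k$ is at least a fixed positive power of $n$. Table 1 lists three regimes.

*Table 1. The smallest condition number over all backgrounds, for $d\ge2$, a centered sample, full oversampling and $n\to\infty$.*

| Background length | $\inf_Y\kappa_1(Y)$ |
|---|---|
| $k=2$ (one-pixel frame) | $\exp(n^{1/2+o(1)})$ |
| $k\sim n^\gamma$, with fixed $0<\gamma<1$ | $\exp(n^{(1-\gamma)/2+o(1)})$ |
| $k\sim\epsilon n$, with small fixed $\epsilon$ | between $n^{c/\sqrt\epsilon}$ and $n^{C\log^{3/2}(1/\epsilon)/\sqrt\epsilon}$ |

The difference of two intensities has the form $pf+qh$. Here $(p,q)$ comes from the difference of the samples, and $(f,h)$ comes from their mean and the background. The polynomials $f,h$ are unknown, but the background determines their low-order terms in each variable. The following proposition shows that this is enough.

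**Proposition 2.5.** *Let $1\le g\le n/2$ be integers, and let $r=n/g$, $a\ge\log(2n)$ and $\rho=e^{-a/g}$. Let $f,h\in\mathbb C[z,t]$ have degree at most $2n$ in each variable, with $\|(f,h)\|_\infty\le e^a$. Define operators on $\mathcal P_n^2$ by*
$$S(z)(p,q)=p\,f(z,\cdot)+q\,h(z,\cdot),\qquad S'(t)(p,q)=p\,f(\cdot,t)+q\,h(\cdot,t).$$
*Suppose that, whenever $\zeta^n=1$ and $\xi\in\mathcal P_n^2$,*
$$\|S(\rho\zeta)\xi\|\ge e^{-a}\|\xi\|,\qquad\|S'(\rho\zeta)\xi\|\ge e^{-a}\|\xi\|. \tag{2.6}$$
*Then all $p,q\in\mathbb C[z,t]$ of degree less than $n$ in each variable satisfy*
$$\|(p,q)\|\le\exp\big(Ca\sqrt r\log^{3/2}(2r)\big)\,\|pf+qh\|,$$
*where $C$ is an absolute constant.*

Before the proof, we record two classical inequalities of Remez type.

**Lemma 2.6.**

*(a) Let $v\neq0$ be a vector polynomial of degree less than $n$, and let $a>0$. Then the set $\{t\in\mathbb T:|v(t)|\ge e^{-a}\|v\|_\infty\}$ has measure at least $1/(2+8n/a)$.*

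*(b) If $\nu\in\mathcal P_b$ and $E\subset\mathbb T$ has positive measure, then $\sup_E|\nu|\ge(|E|/e)^b\|\nu\|_\infty$.*

*Proof.* (a) Normalize $\|v\|_\infty=1$. The maximum principle for $t^nv(1/t)$ gives a point $t_0$ with $|t_0|=e^{-a/(2n)}$ and $|v(t_0)|\ge e^{-a/2}$. By (1.4), the Poisson kernel at $t_0$ gives the set mass at least $1/2$. This kernel is at most $\coth(a/(4n))\le1+4n/a$.

(b) Write $\nu=\nu_0\prod_l(t-x_l)$. If $\theta\in[-\pi,\pi]$ is the angle between $t\in\mathbb T$ and $x_l$, then
$$|t-x_l|\ge(1+|x_l|)\,|\sin(\theta/2)|\ge(1+|x_l|)\,|\theta|/\pi.$$
The mean of $\log(|\theta|/\pi)$ over $E$ is at least $\log(|E|/e)$. Sum over $l$ and use $\|\nu\|_\infty\le|\nu_0|\prod_l(1+|x_l|)$. ∎

*Proof of Proposition 2.5.* Put $K=7200$ and $\lambda=\log(2r)$, so that $1<\lambda\le r$. Define
$$L=\lceil g/a\rceil,\qquad b=\Big\lceil\frac gL\sqrt{r/\lambda}\Big\rceil,\qquad\Delta=Ka\sqrt{r\lambda},$$
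$$\ell=\lceil\log_2r\rceil+6,\qquad J=\lfloor\ell\Delta\rfloor+1,\qquad s=(L-1)J+Lb .$$
Since $L-1\le g/a\le L\le g$, these choices satisfy
$$bL\Delta\ge Kan,\qquad b\lambda\le2a\sqrt{r\lambda},\qquad\rho^{-s}\le e^{2J},\qquad\frac1{2L}\le1-\rho\le\frac2L,\qquad 2+\frac{8n}a\le9rL. \tag{2.7}$$

For $U=(p,q)$, write $\mathcal LU=pf+qh$. We have $J\le Ca\sqrt r\lambda^{3/2}$, so it suffices to derive a contradiction from
$$\|U\|=1,\qquad\|\mathcal LU\|\le e^{-4J}.$$

**Step 1: the first $s$ layers of $U$ are negligible.** Write $U=\sum_{l<n}U_l(t)z^l$. The discrete Parseval identity, (2.6) and the Cauchy–Schwarz inequality give
$$\sum_l\rho^{2l}\|U_l\|^2=\frac1n\sum_{\zeta^n=1}\|U(\rho\zeta,\cdot)\|^2\le\frac{e^{2a}\|\mathcal LU\|^2}{1-\rho^2}\le e^{3a-8J}.$$
Hence the terms of $U$ of degree less than $s$ in $z$ have total norm at most $e^{2a-2J}$. The same is true in $t$. Therefore
$$U=(zt)^sU'+U'',\qquad\|U''\|\le2e^{2a-2J}\le\tfrac12 .$$
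In particular $s<n$ and $\|U'\|\ge1/2$, and $U'$ has degree less than $n-s$ in each variable. Moreover, $\|\mathcal LU'\|\le3e^{3a-2J}$.

**Step 2: localization.** Let $|U'|$ attain its maximum over $\mathbb T^2$ at $(z_*,t_*)$. Set
$$V(z,t)=\chi_{L,J}(z/z_*)\,\chi_{L,J}(t/t_*)\,U'(z,t)/\|U'\|_\infty .$$
Then $V$ has degree less than $n-Lb$ in each variable, and $\|V\|_\infty=|V(z_*,t_*)|=1$. Applying (1.3) to $\mathcal LU'$ gives
$$\|\mathcal LV\|_\infty\le18n\,e^{3a-2J}\le e^{-J}. \tag{2.8}$$

For $1\le j\le\ell$, define the level sets
$$A_j=\{z\in\mathbb T:\|V(z,\cdot)\|_\infty\ge e^{-j\Delta}\},\qquad B_j=\{t\in\mathbb T:\|V(\cdot,t)\|_\infty\ge e^{-j\Delta}\}.$$
Since $j\Delta<J$, (1.5) places $A_j$ within angle $9/L$ of $z_*$, and $B_j$ within angle $9/L$ of $t_*$. Together with Lemma 2.6(a) and (2.7), this gives
$$\frac1{9rL}\le|A_j|,\,|B_j|\le\frac3L. \tag{2.9}$$
We will show that these measures nevertheless double at each level. Fix $j<\ell$.

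**Step 3: many small singular values on a small space.** By averaging over rotations, there is a rotated copy $\Gamma$ of the $n$th roots of unity with at most $n|B_{j+1}|$ points in $B_{j+1}$. Put
$$\mathcal E=\{\xi\in\mathcal P_n^2:\ \xi=0\text{ on }\Gamma\setminus B_{j+1}\},\qquad D=\dim\mathcal E\le2n|B_{j+1}|.$$
By the discrete Parseval identity, the orthogonal projection $\Pi$ onto $\mathcal E$ replaces the values on $\Gamma\setminus B_{j+1}$ by zero. Note that $\mathcal E$ does not depend on $z$.

Let $z\in A_j$. By Lemma 2.6(a), the set $E=\{t:|V(z,t)|\ge e^{-j\Delta-a}\}$ has measure at least $1/(9rL)$. It is contained in $B_{j+1}$, so the map $t\mapsto t^L$ is at most three-to-one on it. Its image under this map therefore has measure at least $1/(27r)$.

Take $\nu\in\mathcal P_b$ with $\|\nu\|_\infty=1$, and put $\xi(t)=\nu(t^L)V(z,t)$. The degree bound on $V$ ensures that $\xi\in\mathcal P_n^2$; this is where Step 1 is needed. By (1.3), Lemma 2.6(b) and (2.7),
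$$\|\xi\|\ge n^{-1/2}e^{-j\Delta-a}(27er)^{-b}\ge e^{-j\Delta-2a-4b\lambda}\ge e^{-j\Delta-\Delta/4}.$$
On the other hand, the definition of $B_{j+1}$ and (2.8) give
$$\|\xi-\Pi\xi\|\le e^{-(j+1)\Delta},\qquad\|S(z)\xi\|\le e^{-(j+1)\Delta}.$$
Since $\|S(z)\|\le e^a$, it follows that
$$\|\Pi\xi\|\ge\tfrac12e^{-j\Delta-\Delta/4},\qquad\|S(z)\Pi\xi\|\le2e^{a-(j+1)\Delta}\le e^{-\Delta/2}\|\Pi\xi\|.$$
Thus the linear map $\nu\mapsto\Pi\xi$ is injective on $\mathcal P_b$. Consequently, for each $z\in A_j$, the restriction $S(z)|_{\mathcal E}$ has at least $b$ singular values not exceeding $e^{-\Delta/2}$.

**Step 4: the determinant.** Let $z_0=\rho\zeta$, where $\zeta$ is an $n$th root of unity nearest to $z_*$. By (2.6), the space $S(z_0)\mathcal E$ has dimension $D$. Compose $S(z)|_{\mathcal E}$ with the orthogonal projection onto this space. Let $\Phi(z)$ be the determinant of the composition in fixed orthonormal bases. Then $\Phi$ is a polynomial, and
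$$|\Phi(z_0)|\ge e^{-aD},\qquad|\Phi|\le e^{aD}\ \text{on }\mathbb T,\qquad|\Phi|\le e^{aD-b\Delta/2}\ \text{on }A_j .$$

For $z\in A_j$ we have $|z-z_0|\le9/L+\pi/n+2/L\le15/L$. The Poisson kernel at $z_0$ is therefore at least $L/450$ on $A_j$. Now (1.4) yields
$$\frac{b\Delta}2\cdot\frac L{450}\,|A_j|\le2aD\le4an\,|B_{j+1}|.$$
By (2.7) and the value of $K$, this implies $|B_{j+1}|\ge2|A_j|$. Exchanging the variables gives $|A_{j+1}|\ge2|B_j|$. Hence
$$\min(|A_\ell|,|B_\ell|)\ge\frac{2^{\ell-1}}{9rL}\ge\frac{32}{9L}>\frac3L,$$
which contradicts (2.9). ∎

It remains to verify (2.6) for the two backgrounds. Put $P=N-1$. Let $F^*$ be the conjugate reflection of an array in the field, so that $F^*=(z_1\cdots z_d)^P\,\overline F$ on $\mathbb T^d$. Let $[F]$ be obtained from $F$ by deleting all monomials divisible by $z_1^g$. The following lemma is proved in Appendix B.

**Lemma 2.7.** *There is $C_1=C_1(d)$ such that the following holds always in case 1 of Theorem 2.3, and with probability at least $1-1/n$ in case 2. For every integer $a\ge C_1\log n$, all $n$th roots of unity $\zeta,\tau_3,\dots,\tau_d$ and all $p,q\in\mathcal P_n$,*
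$$\big\|p\,[Y^*](\rho\zeta,\cdot,\tau)+q\,[Y](\rho\zeta,\cdot,\tau)\big\|\ge e^{-a/2}\,\|Y\|\,\|(p,q)\|,$$
*where $\rho=e^{-a/g}$ and $\tau=(\tau_3,\dots,\tau_d)$. The same holds with $z_1$ and $z_2$ exchanged.*

*Proof of Theorem 2.3.* Work on the event of Lemma 2.7, and rescale so that $\|Y\|=1$. Put $v=Y+(X_1+X_2)/2$. Because the sample is centered,
$$X_1-X_2=(z_1\cdots z_d)^g\,p,\qquad(X_1-X_2)^*=(z_1\cdots z_d)^g\,q,$$
where $p,q$ have degree less than $n$ in each variable. On $\mathbb T^d$,
$$|I_{X_1}-I_{X_2}|=\big|2\operatorname{Re}\big((X_1-X_2)\overline v\big)\big|=|pv^*+qv|. \tag{2.10}$$

By the discrete Parseval identity, there is a tuple $\tau$ of $n$th roots of unity with $\|p(\cdot,\cdot,\tau)\|\ge\|p\|$. The tuple is empty if $d=2$. Set $f=v^*(\cdot,\cdot,\tau)$ and $h=v(\cdot,\cdot,\tau)$.

Let $M=\sqrt2N^{d/2}(1+R)$. Choose an integer $a\le C\log(Rn)$ such that $a\ge C_1\log n$, $a\ge\log(2n)$ and $e^{a/2}\ge M+1$. By (1.3), $\|(f,h)\|_\infty\le M\le e^a$.

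The samples and their reflections are divisible by $z_1^g$, so $[v]=[Y]$ and $[v^*]=[Y^*]$. Thus $S(\rho\zeta)$ differs from the operator in Lemma 2.7 by at most $\rho^gM=e^{-a}M$ in norm. Its least singular value is at least $e^{-a/2}-e^{-a}M\ge e^{-a}$. The same argument applies to $S'(\rho\zeta)$.

Apply Proposition 2.5 with $r=2n/k$. Using (2.10), we obtain
$$\|X_1-X_2\|\le\exp\big(Ca\sqrt r\log^{3/2}(2r)\big)\,\|I_{X_1}-I_{X_2}\|_\infty .$$
By (1.3) and full oversampling, the last norm is at most $(2N)^{d/2}\|I_{X_1}-I_{X_2}\|_{(m)}$. The extra factor is absorbed in the exponential. ∎

The two theorems determine how much background polynomial stability requires.

**Corollary 2.8.** *For every $B>0$ there is $c(B,d)>0$ such that, at any position and sampling rate, $\kappa_1(Y)\le n^B$ implies $k\ge c(B,d)\,n$. Conversely, under the assumptions and with the probability of Theorem 2.3, $k\ge\epsilon n$ implies*
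$$\kappa_R(Y)\le(Rn)^{C\epsilon^{-1/2}\log^{3/2}(2/\epsilon)}\qquad\text{for all }R\ge1.$$

*Proof.* The first statement follows from Theorem 2.1 and (2.1). The second follows from Theorem 2.3. ∎

For $d=2$ and $k\sim\epsilon n$, the construction uses $O(\epsilon n^2)$ background pixels and $(4+O(\epsilon))n^2$ intensities. The condition in [1] uses about $5n^2$ background pixels and $6n^2$ intensities. In exchange, the constant here depends on $R$, while the one in [1] does not.

### 2.3. Robustness of the solution

As in [1], we now allow both noise in the intensity and a bias in the background.

**Corollary 2.9.**

*(a) Let $m\ge2N-1$, $\kappa_R(Y)<\infty$ and $\|X\|\le R\|Y\|$. Suppose that the true background $Y'$ and the data $\tilde I$ satisfy*
$$\big\|\tilde I-|X+Y'|^2\big\|_{(m)}\le\varepsilon_1\|Y\|^2,\qquad\|Y'-Y\|\le\varepsilon_2\|Y\|,\qquad\varepsilon_2\le1 .$$
*Then every minimizer $\hat X$ of $\|I_{\hat X}-\tilde I\|_{(m)}$ over the samples with $\|\hat X\|\le R\|Y\|$ satisfies*
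$$\|\hat X-X\|\le2\kappa_R(Y)\big(\varepsilon_1+5RN^{d/2}\varepsilon_2\big)\|Y\|.$$

*(b) Under the assumptions of Theorem 2.1, allow an error of modulus up to $\exp(-c\sqrt{n/k}\log2k)\,\|Y\|^2$ in each intensity. Then every estimator has worst-case error at least $\|Y\|/2$ over the samples with $\|X\|\le\|Y\|$, even when $Y$ is known exactly.*

*Proof.* (a) By (1.3),
$$\big\||X+Y'|^2-I_X\big\|\le\|Y'-Y\|\,\|2X+Y+Y'\|_\infty\le5RN^{d/2}\varepsilon_2\|Y\|^2 .$$
Minimality gives $\|I_{\hat X}-I_X\|_{(m)}\le2\|I_X-\tilde I\|_{(m)}$. Now apply (1.2).

(b) The data $I_{X_+}$ are admissible for both $X_+$ and $X_-$, and these samples are at distance $\|Y\|$. ∎

## 3. Conclusion

For centered samples in dimension $d\ge2$ with full oversampling, a frame one pixel wide is enough for uniqueness. What limits the decrease of the background is stability. On samples of polynomially bounded relative norm and for $k\le cn$, the logarithm of the best uniform condition number is $\sqrt{n/k}\,\log(2k)$, up to powers of $\log(n/k)$. The Gaussian background of [1] is optimal to this accuracy, and so are three pinholes.

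Three questions are not settled here. A polylogarithmic gap remains between the two exponents. The upper bound does not cover a sample in a corner of the field. Finally, the estimator in Corollary 2.9 solves a non-convex problem, and we do not give an efficient method that attains its accuracy.

## Appendix A. The proof of Lemma 2.2

Take $\varepsilon=\min(1/480,\delta^2/256)$. By (2.1), we can choose $C_0\ge400$ so that $n\ge C_0k$ implies $b\ge\log(4n)$ and $e^{-9b}\le\delta/2$. Put
$$a=\varepsilon\log(2k),\qquad A=e^{60a},\qquad\tau=100b/n,\qquad\mu=10\sqrt{k/n}.$$
Then $A\le(2k)^{1/8}\le n$ and $b\tau\le100a^2/k$. Since $20a\le k$, we also have $2\tau\le\mu\le1/2$.

**A rational predictor.** Define
$$\omega(z)=\frac{1-z}{1-z+\tau(1+z)},\qquad G(x)=\Big(1+\frac{2\tau x}{1-(1+\tau)x}\Big)^k=\sum_{j\ge0}c_jx^j .$$
Direct substitution gives $G(\omega(z))=z^{-k}$. The coefficients $c_j$ are nonnegative, and the series converges for $|x|<1/(1+\tau)$. Because $1-(1+\tau)(1-\mu)\ge\mu/2$,
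$$(1-\mu)^{-b}G(1-\mu)\le\exp(2\mu b+4k\tau/\mu)\le A .$$
It follows that
$$\sum_{j<b}c_j\le A,\qquad\sum_{j\ge b}c_j|x|^j\le A|x|^b\quad\text{for }|x|\le\tfrac12. \tag{A.1}$$
Set
$$Q_0(z)=z^k\sum_{j<b}c_j\big(\omega(z)^j-\omega(z)^b\big).$$

For $z=e^{i\theta}$ with $|\theta|\le\pi$, we have $1/\omega=1+i\tau\cot(\theta/2)$. Thus $|\omega|\le1$ and $|1-\omega|\le2\tau/|\theta|$. By (A.1), $|Q_0(e^{i\theta})|\le2A\min(1,b\tau/|\theta|)$. Integrating gives
$$\|Q_0\|_{L^4}^4\le7A^4b\tau\le700\,\varepsilon^2\,\frac{\sqrt{2k}\,\log^2(2k)}{k}\le4096\,\varepsilon^2\le(\delta/2)^4. \tag{A.2}$$
If $|\theta|\le12b/n$, then $|\omega|\le|\tan(\theta/2)|/\tau\le1/8$. Since $z^kG(\omega)=1$, (A.1) then gives
$$|1-Q_0(e^{i\theta})|\le2A\,8^{-b}\le\tfrac12e^{-b}. \tag{A.3}$$

**Truncation.** Let $|z|\le1+\tau$ and $y=1-z$, so that $\operatorname{Re}y\ge-\tau$. The denominator of $\omega$ is $(1-\tau)y+2\tau$, and its squared modulus is at least $(1-\tau)^2|y|^2+4\tau^3$. Hence $\omega$ has no pole in this disc, and $|\omega|\le2$ there.

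By Cauchy's estimate, the $j$th Taylor coefficient of $Q_0$ has modulus at most $2^{b+1}A(1+\tau)^{k-j}$. Let $Q$ be the Taylor polynomial of $Q_0$ of degree $\lfloor n/2\rfloor$. It is real, and its exponents lie in $[k,n/2]$. Since $k\le n/4$ and $1+\tau\ge e^{\tau/2}$,
$$\|Q-Q_0\|_\infty\le2^{b+1}A\cdot\frac2\tau\,e^{-\tau n/8}\le n^2e^{-11b}\le e^{-9b}.$$
Combining this with (A.2) and (A.3) proves the lemma. ∎

## Appendix B. The proof of Lemma 2.7

Write $\alpha(t)=[Y](\rho\zeta,t,\tau)$ and $\beta(t)=[Y^*](\rho\zeta,t,\tau)$. Recall that $P=N-1>n$. The statement with $z_1$ and $z_2$ exchanged is proved in the same way.

**Three pinholes.** Here $\alpha=1+t^P$ and $\beta=\gamma t^P$ with $|\gamma|=1$. Therefore
$$\|p\beta+q\alpha\|^2=\|q\|^2+\|\gamma p+q\|^2\ge\tfrac13\|(p,q)\|^2.$$
Since $\|Y\|=\sqrt3$, the claim holds as soon as $e^{a/2}\ge3$.

**Gaussian background.** By scaling, take $\sigma=1$. Fix $a,\zeta,\tau$. Condition on all entries of $Y$ except those at $(0,j,0,\dots,0)$ and $(P,j,P,\dots,P)$ for $0\le j\le P$. Each of the $2P+2$ coefficients of $\alpha$ and $\beta$ is then a fixed complex number plus its own independent real $\mathcal N(0,1)$ variable.

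We claim that for each $\delta>0$, with probability at least $1-8P\delta$,
$$\|(p,q)\|\le6P^3\delta^{-2}\,\|(\alpha,\beta)\|\,\|p\beta+q\alpha\|\qquad\text{for all }p,q\in\mathcal P_P. \tag{B.1}$$

Let $\tilde F(t)=t^PF(1/t)$. Consider the four ordered pairs
$$(F,G)=(\alpha,\beta),\ (\beta,\alpha),\ (\tilde\alpha,\tilde\beta),\ (\tilde\beta,\tilde\alpha).$$
For each pair, require $|F|>\delta$ at $0$, at the critical points of $F$ and at the roots of $G$. These are at most $2P$ points, and they do not depend on the constant coefficient of $F$. At each point the requirement fails with probability at most $2\delta/\sqrt{2\pi}\le\delta$. So all the requirements hold with probability at least $1-8P\delta$. Assume that they do. Then all four polynomials have degree $P$ and simple nonzero roots.

We bound the derivative at a root by an argument of Smale [14]. Let $F(x)=0$ with $|x|\le1$. The disc $\{|w|<\delta\}$ contains no critical value of $F$. So $F^{-1}$ has a univalent branch on this disc that sends $0$ to $x$. By Koebe's quarter theorem, its image contains the open disc of radius $\delta/(4|F'(x)|)$ about $x$. The image omits $0$, because $|F(0)|>\delta$. Hence $|F'(x)|\ge\delta/4$.

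For a root $x$ of $\alpha$ with $|x|>1$, we use $|\alpha'(x)|=|x|^{P-2}|\tilde\alpha'(1/x)|$ and $|\beta(x)|=|x|^P|\tilde\beta(1/x)|$. Put $x_+=\max(1,|x|)$ and $w=p\beta+q\alpha$. Every root $x$ of $\alpha$ then satisfies
$$|\beta(x)\alpha'(x)|\ge\frac{\delta^2}4\,x_+^{2P-2},\qquad|w(x)|\le\sqrt{2P}\,\|w\|\,x_+^{2P-1},\qquad\Big\|\frac{\alpha(t)}{t-x}\Big\|\le\frac{P\|\alpha\|}{x_+}.$$
For the last bound, expand $1/(t-x)$ in powers of $x/t$ if $|x|\le1$, and in powers of $t/x$ otherwise. Only the first $P$ terms contribute to the quotient.

Lagrange interpolation at the roots of $\alpha$ gives
$$p(t)=\sum_{\alpha(x)=0}\frac{w(x)}{\beta(x)\alpha'(x)}\cdot\frac{\alpha(t)}{t-x}.$$
Thus $\|p\|\le6P^3\delta^{-2}\|\alpha\|\|w\|$. Symmetrically, $\|q\|\le6P^3\delta^{-2}\|\beta\|\|w\|$. This proves (B.1).

Now take $\delta=e^{-a/8}$. Sum the failure probabilities over $\zeta$, $\tau$, the two choices of variable and all integers $a\ge C_1\log n$. For large $C_1$, the total is at most
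$$16P\,n^{d-1}\sum_{a\ge C_1\log n}e^{-a/8}\le\frac1{2n}.$$
By Markov's inequality, $\|Y\|^2\le2nN^d$ with probability at least $1-1/(2n)$. Also, $\|(\alpha,\beta)\|\le\sum_j|Y_j|\le N^{d/2}\|Y\|$. So with probability at least $1-1/n$, (B.1) gives, in all cases at once,
$$\|p\beta+q\alpha\|\ge\frac{e^{-a/4}}{12\,nP^3N^{3d/2}}\,\|Y\|\,\|(p,q)\|\ge e^{-a/2}\,\|Y\|\,\|(p,q)\|,$$
provided that $C_1$ is large enough in terms of $d$. ∎
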